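\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\be}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

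\title{On the spectra of random convex processes and their duals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apart from a linear exception, every real number is an eigenvalue of a
convex process or of its dual. This leaves open how the line is divided
between the two. We show that every division occurs, but that the typical
one obeys an explicit law. For processes defined by Gaussian equations and
inequalities, we compute the mean number of common eigenvalues exactly. For
inequalities alone it is at most $2\sqrt2$, in every dimension. In the
critical window, the two spectra converge to the sets where a stationary
Gaussian process lies above and below a level, and we find the covariance
of this process in closed form. As an application, we obtain the limiting
probability that a random convex process is strict and reachable.
\end{abstract}

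\section{Introduction}

Eigenvalues of convex processes and of their duals underlie the known tests
for controllability and stabilizability of differential and difference
inclusions (see e.g.\ \cite{AFO,PD,Smirnov,EC2}). They behave quite
differently from eigenvalues of matrices. In particular, Eising and Camlibel
\cite[Thm.~3.2]{EC} proved that every real number is an eigenvalue of
$H:\R^n\rightrightarrows\R^n$ or of its dual $H^-$, unless the graph of $H$
is an $n$-dimensional subspace. In their example the two spectra meet in two
points. This suggests a question which, to our knowledge, has not been
asked: how do $H$ and $H^-$ divide the line, and how many eigenvalues do they
typically share?

The main result, Theorem~\ref{thm:main}, answers this for polyhedral
processes with Gaussian data. Suppose for instance that the graph of $H$ is
given by $m$ inequalities, and write eigenvalues as $\lambda=\tan\theta$. If
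$n\to\infty$ and $(m-2n)/\sqrt m\to c$, then the spectra of $H$ and $H^-$
converge jointly in law to $\{Z\geq c\}$ and $\{Z\leq c\}$. Here $Z$ is the
centered stationary Gaussian process with
\[
\E Z(0)Z(\theta)=1-\frac{2\alpha-\sin2\alpha}{\pi},\qquad
\tan\alpha-\alpha=\pi\tan^2\theta .
\]
The number of common eigenvalues converges in law as well, and its mean
tends to $2\sqrt2\,e^{-c^2/2}$. Two further results complement this theorem.
Proposition~\ref{prop:all} shows that, for individual closed processes, the
covering property is the only restriction on the two closed spectra.
Theorem~\ref{thm:count} gives the mean number of common eigenvalues in every
finite dimension.

Two classical results lie closest to ours. Edelman, Kostlan and Shub
\cite{EKS} showed that a square Gaussian pencil has about $\sqrt{\pi n/2}$
real eigenvalues on average. This is the linear case excluded in
\cite[Thm.~3.2]{EC}. The formula of Wendel and Cover \cite{Wendel,Cover}
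gives the probability that \emph{one} prescribed number is an eigenvalue of
our process. The resulting phase transition has been extended to general
cones \cite{ALMT,GNP}, and recent work treats random polyhedral cones
\cite{Kabluchko} and random matrix games \cite{CM}. These works concern a
single feasibility or minimax problem. A spectrum involves a continuum of
dependent problems, and it is their joint law that we determine.

Several ideas in the proof come from elsewhere. Deducing a central limit
theorem from the gradients at two correlated inputs goes back to Chatterjee
\cite{Chatterjee}, and was carried out for spin glasses in \cite{CDP}. The
use of Gordon's inequality \cite{Gordon} to locate near-optimizers is
standard. Divergence corrections and fixed point equations for pairs of
estimators appear in high-dimensional regression \cite{BZ,BK,CeM}.

Section~\ref{sec:prelims} collects notation and the results that we quote.
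Section~\ref{sec:results} develops the main results. One ingredient, the
computation of a correlation, is proved in Section~\ref{sec:corr}.

\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner
product, also for matrices, and $\|\cdot\|$ for the operator norm.

A set-valued map $H:\R^n\rightrightarrows\R^n$ is a \emph{convex process} if
its graph $\gr(H)$ is a convex cone. It is \emph{closed} if this cone is
closed, and \emph{strict} if all its values are nonempty. Its \emph{dual} is
defined by
\[
\zeta\in H^-(\xi)\iff \ip\zeta x\geq\ip\xi y\quad\text{for all }(x,y)\in\gr(H).
\]
A real number $\lambda$ is an \emph{eigenvalue} of $H$ if
$\lambda\xi\in H(\xi)$ for some $\xi\neq0$. It is convenient to close the
real line to the circle $\T=\R/\pi\mathbb Z$. We put
\[
\calE_\theta:=\{(\xi\cos\theta,\xi\sin\theta)\mid\xi\in\R^n\},\qquad
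\Sigma(H):=\{\theta\in\T\mid \gr(H)\cap\calE_\theta\neq\{0\}\},
\]
and call $\Sigma(H)$ the \emph{spectrum}. Thus $\theta\neq\pi/2$ lies in
$\Sigma(H)$ when $\tan\theta$ is an eigenvalue, and $\pi/2$ does so when
$H(0)\neq\{0\}$. The spectrum of a closed process is closed. Note that
$\theta\in\Sigma(H^-)$ if and only if some nonzero linear functional is
nonnegative on $\gr(H)$ and vanishes on $\calE_\theta$. We call the elements
of $\Sigma(H)\cap\Sigma(H^-)$ \emph{common eigenvalues} and denote their
number by $N(H)$.

A vector or matrix is called \emph{Gaussian} if its entries are independent
and standard normal. The standard normal distribution function is $\Phi$. A
pair $(g,g')$ is \emph{$\rho$-correlated} if
$g'=\rho g+\sqrt{1-\rho^2}\,\tilde g$ with $g,\tilde g$ independent and
Gaussian. For an $r$-correlated pair of scalars, integration in polar
coordinates gives
\begin{equation}\label{eq:psi}
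\psi(r):=2\,\E\max(g,0)\max(g',0)=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{\pi}.
\end{equation}
This function is strictly increasing and $1$-Lipschitz, with $\psi(-1)=0$ and
$\psi(1)=1$.

We will use the following facts. In the first two, $g$ is Gaussian and all
functions belong to the Gaussian Sobolev space, that is, they and their weak
gradients are square integrable.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:cov} \cite{NP} We have $\Var f(g)\leq\E|\nabla f(g)|^2$ and
$\Cov(f(g),h(g))=\int_0^1\E\ip{\nabla f(g)}{\nabla h(g_s)}\,ds$, where
$(g,g_s)$ is $s$-correlated.
\item\label{F:div} \cite{NP} For a vector field $Y$, let
$\delta(Y)=\ip gY-\operatorname{div}Y$. Then
$\E f\delta(Y)=\E\ip{\nabla f}Y$ and
$\E\delta(Y)^2\leq\E|Y|^2+\E|\nabla Y|^2$.
\item\label{F:gordon} \cite{Gordon} Let $G\in\R^{q\times d}$ and $g\in\R^q$
be Gaussian and let $\calS\subseteq\R^q$ be a nonempty closed set of unit
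vectors. Then $\E\|G\|\leq\sqrt q+\sqrt d$ and
\[
\E\min_{v\in\calS}|G^\top v|\geq\sqrt{d-1}-\E\max_{v\in\calS}\ip gv .
\]
\item\label{F:wendel} \cite{Wendel} For Gaussian $G\in\R^{m\times k}$, the
system $Gx\geq0$ has a nonzero solution with probability
$2^{1-m}\sum_{j<k}\binom{m-1}j$.
\item\label{F:eks} \cite{EKS} For independent Gaussian
$A,B\in\R^{n\times n}$, the mean number of real roots of $\det(A+\lambda B)$
is $\sqrt\pi\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$.
\item\label{F:rice} \cite[Ch.~7]{LLR} Let $Z$ be a centered stationary
Gaussian process with continuous paths and covariance
$1-\mu\theta^2/2+o(\theta^2)$, where $\mu>0$, and let $c\in\R$. Almost surely
$Z-c$ changes sign at each of its zeros. The mean number of zeros in an
interval of length $\pi$ is $\sqrt\mu\,e^{-c^2/2}$.
\end{enumerate}

\section{Main results}\label{sec:results}

We first show that, without further information on $H$, nothing can be added
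to the covering property.

\begin{proposition}\label{prop:all}
Let $\calS,\calT\subseteq\T$ be closed sets with $\calS\cup\calT=\T$. Then
there is a closed convex process $H:\R^2\rightrightarrows\R^2$ with
$\Sigma(H)=\calS$ and $\Sigma(H^-)=\calT$.
\end{proposition}

\begin{proof}
Take smooth nonnegative functions $f_\calS,f_\calT$ with zero sets
$\calS,\calT$, and let $f=\varepsilon(f_\calT-f_\calS)$ with $\varepsilon>0$.
Then $\calS=\{f\geq0\}$ and $\calT=\{f\leq0\}$. Identify $\R^2$ with
$\mathbb C$. For small $\varepsilon$ we have $|f'|\leq1$, and the function
$\nu(te^{2i\theta})=t(1-f(\theta))$, $t\geq0$, is convex. In the coordinates
$z=x-iy$ and $\zeta=x+iy$, define $\gr(H)$ by
\[
\operatorname{Re}z-|\operatorname{Im}z|-\nu(\zeta)\geq0 .
\]
Its interior is nonempty and is given by the strict inequality. The plane
$\calE_\theta$ is $\{\zeta=e^{2i\theta}z\}$. At its point with
$z=e^{i\omega}$, $|\omega|\leq\pi$, the left-hand side equals
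\[
\cos\omega-|\sin\omega|-1+f(\theta+\omega/2).
\]
Since $1-\cos\omega+|\sin\omega|\geq|\omega|/2$, the maximum over $\omega$ is
$f(\theta)$. Hence $\Sigma(H)=\calS$, and $\calE_\theta$ misses the interior
of $\gr(H)$ exactly when $\theta\in\calT$. By separation,
$\Sigma(H^-)=\calT$.
\end{proof}

We therefore turn to typical processes, given by $m$ inequalities and $p$
equations. Let $0\leq p<n$, $k:=n-p$, $m>k$ and $q:=m+p$. In $\R^q$ consider
the mutually dual cones
\[
\calC:=\R^m_+\times\{0\},\qquad \calC^+:=\R^m_+\times\R^p .
\]
For independent Gaussian $A,B\in\R^{q\times n}$, we define
\begin{equation}\label{eq:model}
H(x):=\{y\in\R^n\mid Ax+By\in\calC\},\qquad
M_\theta:=A\cos\theta+B\sin\theta .
\end{equation}

\begin{lemma}\label{lem:pencil}
Almost surely, the following hold for all $\theta$:
\begin{enumerate}[label=\roman*.]
\item $\theta\in\Sigma(H)$ if and only if $M_\theta x\in\calC$ for some
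$x\neq0$,
\item $\theta\in\Sigma(H^-)$ if and only if $M_\theta^\top w=0$ for some
nonzero $w\in\calC^+$,
\item $\theta\in\Sigma(H)\cup\Sigma(H^-)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the definition. By Farkas' lemma, the functionals that are
nonnegative on $\gr(H)$ are $(x,y)\mapsto\ip w{Ax+By}$ with $w\in\calC^+$.
This gives (ii), unless some nonzero $w\in\calC^+$ yields the zero
functional. Almost surely the rows of $[A\ \ B]$ are in general position, so
such a $w$ has more than $2n$ nonzero entries. The corresponding rows vanish
on $\gr(H)$, so $\gr(H)=\{0\}$. Both sides of (ii) then hold for every
$\theta$. Finally, if $\theta\notin\Sigma(H)$, then separating $\im M_\theta$
from the relative interior of $\calC$ produces a vector $w$ as in (ii).
\end{proof}

Although the two spectra cannot both be finite, their intersection is.

\begin{theorem}\label{thm:count}
For the process \eqref{eq:model}, we have
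\[
\E N(H)=2^{2-m}\binom mk\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}
\leq\sqrt{\frac{8n}k}.
\]
\end{theorem}

\begin{proof}
Among matrices with $n$ columns and $n\pm1$ rows, those of deficient rank
form an algebraic set of codimension two. As $\theta$ is a single parameter,
almost surely any $n-1$ or $n+1$ rows of $M_\theta$ have full rank for all
$\theta$.

Let $\theta$ be a common eigenvalue, with $x$ and $w$ as in
Lemma~\ref{lem:pencil}. Since $\ip w{M_\theta x}=0$, the support of $w$ lies
in $I=\{i\mid(M_\theta x)_i=0\}$. By the rank property, this support has at
least $n$ elements and $I$ has at most $n$. So the two sets coincide, for
every choice of $x$ and $w$. Thus $\theta$ determines $I$, which is one of
the $\binom mk$ sets of size $n$ containing the last $p$ indices.

Now fix such a set $I$, and a root $\theta$ of the minor of $M_\theta$ with
rows in $I$. This submatrix has right and left null vectors $x$ and $w$,
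unique up to scaling. By the rank property, $w_i\neq0$ for $i\in I$ and
$(M_\theta x)_i\neq0$ for $i\notin I$. The root is a common eigenvalue with
index set $I$ exactly when the $k$ numbers $w_i$ with $i\in I$, $i\leq m$,
have one sign, and the $m-k$ numbers $(M_\theta x)_i$ with $i\notin I$ have
one sign. Changing signs of the first $m$ rows of $[A\ \ B]$ preserves the
distribution and the roots. For each root, exactly four of the $2^m$ sign
changes produce the required pattern. The formula now follows from
\ref{F:eks}.

As a function of $m$, the quantity $2^{-m}\binom mk$ is unimodal, with
maximum $4^{-k}\binom{2k}k\leq(\pi k)^{-1/2}$. Together with
$\Gamma(t+\frac12)\leq\sqrt t\,\Gamma(t)$, this gives the bound.
\end{proof}

\begin{example}
Let $p=0$ and $m=2n$, so that $\gr(H)$ is a random simplicial cone. For
$n=1$ there are two common eigenvalues, as in \cite[Ex.~3.3]{EC}. For $n=2$
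and $n=3$ the mean is $3\pi/4$ and $5/2$, and it tends to $2\sqrt2$ as
$n\to\infty$.
\end{example}

From now on $m$ and $p$ depend on $n$, and we assume that
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \frac kn\to\kappa\in(0,1],\qquad \frac{m-2k}{\sqrt m}\to c .
\end{equation}
We say that an event is \emph{likely} if its probability tends to one. Apply
\ref{F:wendel} on the kernel of the last $p$ rows of $A$, and apply the de
Moivre--Laplace theorem to this and to Theorem~\ref{thm:count}. This gives
\begin{equation}\label{eq:limits}
\Prob\big(0\in\Sigma(H)\big)\to\Phi(-c),\qquad
\E N(H)\to\sqrt{8/\kappa}\;e^{-c^2/2}.
\end{equation}
By monotonicity and unimodality in $m$, these limits also hold for
$c=\pm\infty$. Since $\T$ is connected, $N(H)=0$ forces one spectrum to be
empty. Hence it is likely that $(\Sigma(H),\Sigma(H^-))$ equals
$(\T,\varnothing)$ if $c=-\infty$, and $(\varnothing,\T)$ if $c=+\infty$. In
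the rest of the paper, $c$ is finite.

Our approach is to describe both spectra by the sign of one Lipschitz
function of $M_\theta$. For this we need to know where approximate null
vectors lie. Let $\be\in\R^q$ be the unit vector whose first $m$ entries are
$m^{-1/2}$, and let $\beta:=\sqrt{\kappa/\pi}$.

\begin{lemma}\label{lem:escape}
Let $(\calK,d,b)$ be either $(\calC^+,n,\beta)$ or $(\calC,q-n,\pi^{-1/2})$.
Let $G\in\R^{q\times d}$ be Gaussian and fix $\eta\in(0,1)$. It is likely
that every unit vector $v\in\calK$ with $|G^\top v|\leq\eta^2\sqrt d/4$
satisfies $|\ip\be v-b|<\eta$.
\end{lemma}

\begin{proof}
Let $\calS$ consist of the unit vectors $v\in\calK$ with
$|\ip\be v-b|\geq\eta$. We may assume that it is nonempty. Let $h$ be the
projection of a Gaussian $g\in\R^q$ onto $\calK$. In both cases the law of
large numbers gives $|h|/\sqrt d\to1$ in $L^2$ and $\ip\be h/|h|\to b$ in
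probability. For $v\in\calS$ we have
\[
\ip gv\leq\ip hv=|h|\Big(1-\tfrac12\big|v-h/|h|\big|^2\Big),
\]
so $\E\max_{\calS}\ip gv\leq(1-\eta^2/2+o(1))\sqrt d$. By \ref{F:gordon}, the
mean of $\min_\calS|G^\top v|$ is at least $(\eta^2/2-o(1))\sqrt d$. By
\ref{F:cov}, its variance is at most one.
\end{proof}

We define the \emph{margin} of $M\in\R^{q\times n}$ by
\[
F(M):=\max_{|x|=1}\,\min_{w\in\calD}\ip w{Mx},\qquad
\calD:=\{w\in\calC^+\mid\ip\be w=\beta,\ |w|\leq2\}.
\]
The function $F$ is $2$-Lipschitz, and $F(MO)=F(M)$ for orthogonal $O$. In
particular, $\theta\mapsto F(M_\theta)$ is a function on $\T$.

\begin{lemma}\label{lem:sign}
It is likely that $F(M_\theta)\geq0$ for all $\theta\in\Sigma(H)$ and
$F(M_\theta)\leq0$ for all $\theta\in\Sigma(H^-)$. Moreover, $\E F(A)$ is
bounded.
\end{lemma}

\begin{proof}
The first inequality holds because $\calD\subseteq\calC^+$. For the second,
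put $\eta=\beta/2$ and apply Lemma~\ref{lem:escape} to $M_{\theta'}$ for each
$\theta'$ in a fixed finite $\eta^2/24$-net of $[0,\pi]$. By \ref{F:cov} and
\ref{F:gordon}, it is likely that $\|A\|,\|B\|\leq3\sqrt n$. A unit vector
$w\in\calC^+$ with $M_\theta^\top w=0$ then has
$|M_{\theta'}^\top w|\leq\eta^2\sqrt n/4$ at some point of the net. Hence
$\ip\be w>\beta/2$, a positive multiple of $w$ lies in $\calD$, and
$F(M_\theta)\leq0$.

Taking $\theta=0$, Lemma~\ref{lem:pencil} and \eqref{eq:limits} now give
\begin{equation}\label{eq:center}
\Prob(F(A)\geq0)\geq\Phi(-c)-o(1),\qquad \Prob(F(A)\leq0)\geq\Phi(c)-o(1).
\end{equation}
Since $\Var F(A)\leq4$, Chebyshev's inequality bounds $\E F(A)$.
\end{proof}

The dependence between different values of $\theta$ is governed by the
following result, which we prove in Section~\ref{sec:corr}. Put
$\psi_\kappa(r):=\kappa\psi(r)+(1-\kappa)r$. For $|\rho|<1$, the map
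$\rho^2\psi_\kappa$ is a contraction of $[-1,1]$ that preserves $[0,1]$. We
denote its fixed point by $r(\rho)$.

\begin{proposition}\label{prop:corr}
Fix $|\rho|<1$ and let $(M,M')$ be a $\rho$-correlated pair in
$\R^{q\times n}$. Then
\[
\ip{\nabla F(M)}{\nabla F(M')}\to\rho\,\psi_\kappa(r(\rho))^2
\quad\text{in probability.}
\]
\end{proposition}

This leads to the covariance function
\begin{equation}\label{eq:R}
R(\theta):=1-\frac{2\alpha-\sin2\alpha}\pi,\quad\text{where }
\alpha\in[0,\tfrac\pi2]\text{ solves }\
\kappa(\tan\alpha-\alpha)=\pi\tan^2\theta .
\end{equation}
Here $\alpha=\pi/2$ for $\theta=\pi/2$.

\begin{lemma}\label{lem:clt}
There is a centered stationary Gaussian process $Z$ on $\T$ with continuous
paths and covariance $R$. The functions
$Z_n(\theta):=\sqrt{8/\kappa}\,F(M_\theta)$ converge in law to $Z-c$ in the
uniform norm.
\end{lemma}

\begin{proof}
We first integrate the limit in Proposition~\ref{prop:corr}. By
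\eqref{eq:psi}, we have
$\psi_\kappa(r)-r\psi_\kappa'(r)=\kappa\sqrt{1-r^2}/\pi$. The substitution
$\rho^2=r/\psi_\kappa(r)$ is therefore monotone on $[0,1]$ and gives
\begin{equation}\label{eq:integral}
\int_0^{\cos\theta}\rho\,\psi_\kappa(r(\rho))^2\,d\rho
=\frac\kappa{2\pi}\int_0^{\cos\alpha}\sqrt{1-r^2}\,dr=\frac\kappa8R(\theta).
\end{equation}
The upper limit is correct because
$\psi_\kappa(\cos\alpha)/\cos\alpha=1+\kappa(\tan\alpha-\alpha)/\pi
=1/\cos^2\theta$.

Fix finitely many angles $\theta_j$ and coefficients $t_j$. Regard
$Y=\sum_jt_j(Z_n(\theta_j)-\E Z_n(0))$ as a function of $g=(A,B)$. It is
centered, and its Lipschitz constant is bounded in $n$. Let $(g,g_s)$ be
$s$-correlated with $0\leq s<1$, and let $M^s_\theta$ be built from $g_s$.
Then
\[
\ip{\nabla Y(g)}{\nabla Y(g_s)}=\frac8\kappa\sum_{j,l}t_jt_l
\cos(\theta_j-\theta_l)\ip{\nabla F(M_{\theta_j})}{\nabla F(M^s_{\theta_l})},
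\]
and the two matrices in each term are $s\cos(\theta_j-\theta_l)$-correlated.
By Proposition~\ref{prop:corr}, bounded convergence and \eqref{eq:integral},
the integral of this expression over $s$ tends in $L^1$ to
$v=\sum_{j,l}t_jt_lR(\theta_j-\theta_l)$. Applying \ref{F:cov} to $e^{itY}$
and $Y$, we see that $\varphi(t)=\E e^{itY}$ satisfies
$\varphi'(t)=-vt\varphi(t)+o(1)$ locally uniformly. Hence
$\varphi(t)\to e^{-vt^2/2}$. This identifies the finite-dimensional limits of
$Z_n-\E Z_n(0)$.

The derivative $M_{\theta+\pi/2}$ of $M_\theta$ is Gaussian and independent
of $M_\theta$. So $\E|\frac d{d\theta}F(M_\theta)|^2\leq4$, and therefore
$\E|F(M_\theta)-F(M_{\theta'})|^2\leq4|\theta-\theta'|^2$. Kolmogorov's
criterion gives tightness. Thus $Z$ exists and $Z_n-\E Z_n(0)$ converges to
it in law. Finally, let $-\gamma$ be a limit point of the bounded sequence
$\E Z_n(0)$. Then \eqref{eq:center} gives $\Phi(-\gamma)\geq\Phi(-c)$ and
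$\Phi(\gamma)\geq\Phi(c)$, so $\gamma=c$.
\end{proof}

Uniform convergence alone would allow many common eigenvalues to collapse
into one point. The exact count of Theorem~\ref{thm:count} rules this out,
and we arrive at the main result. We use the convention that the empty set is
isolated for the Hausdorff distance.

\begin{theorem}\label{thm:main}
Let $H_n$ be the processes \eqref{eq:model}, and assume \eqref{eq:regime}
with $c\in\R$. Let $Z$ be the Gaussian process with covariance \eqref{eq:R},
and let $N$ be the number of solutions of $Z(\theta)=c$ in $\T$. Then the
$H_n$ and $Z$ can be realized on one probability space so that:
\begin{enumerate}
\item Almost surely, in the Hausdorff distance,
\[
\Sigma(H_n)\to\{Z\geq c\},\quad \Sigma(H_n^-)\to\{Z\leq c\},\quad
\Sigma(H_n)\cap\Sigma(H_n^-)\to\{Z=c\}.
\]
\item $\E|N(H_n)-N|\to0$, and $\E N=\sqrt{8/\kappa}\,e^{-c^2/2}$.
\end{enumerate}
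\end{theorem}

\begin{proof}
Apply Skorokhod's representation theorem to $Z_n$ together with the indicator
of the event in Lemma~\ref{lem:sign}, and then sample $(A,B)$ from its
conditional distribution. Almost surely $Z_n\to Z-c$ uniformly and, by
Lemma~\ref{lem:pencil}.iii, for large $n$ we have
\begin{equation}\label{eq:sandwich}
\{Z_n>0\}\subseteq\Sigma(H_n)\subseteq\{Z_n\geq0\},\qquad
\{Z_n<0\}\subseteq\Sigma(H_n^-)\subseteq\{Z_n\leq0\}.
\end{equation}
As $\theta\to0$ in \eqref{eq:R}, we have $\kappa\alpha^3/3\sim\pi\theta^2$
and $1-R(\theta)\sim4\alpha^3/(3\pi)\sim4\theta^2/\kappa$. By \ref{F:rice},
$\E N$ has the stated value, and $Z-c$ changes sign at each of its finitely
many zeros.

Surround these zeros by small disjoint open arcs. For large $n$, the two
spectra agree with $\{Z>c\}$ and $\{Z<c\}$ outside the arcs. Each arc then
has an endpoint in each spectrum. Since the spectra are closed and cover
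$\T$, each arc contains a common eigenvalue. This proves the first claim, and
shows that $N(H_n)\geq N$ for large $n$. Finally,
\[
\E|N(H_n)-N|=\E N(H_n)-\E N+2\,\E\max(N-N(H_n),0),
\]
which tends to zero by \eqref{eq:limits} and dominated convergence.
\end{proof}

Theorem~\ref{thm:main} turns spectral tests into questions about $Z$. For
instance, a strict process is \emph{reachable} if $\bigcup_jH^j(0)=\R^n$. A
strict convex process whose graph has nonempty interior is reachable if and
only if its dual has no nonnegative eigenvalue (see \cite[Thm.~3.1]{PD} and
\cite[Thm.~4.3]{EC2}).

\begin{corollary}
Let $p=0$ and $(m-2n)/\sqrt m\to c\in\R$. The probability that $H_n$ is
strict and reachable tends to $\Prob(\min_{[0,\pi/2]}Z>c)$, where $\kappa=1$.
\end{corollary}

\begin{proof}
By separation, $H_n$ is strict if and only if $H_n^-(0)=\{0\}$, that is,
$\pi/2\notin\Sigma(H_n^-)$. In that case Lemma~\ref{lem:pencil}.ii and
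Gordan's alternative give $y$ with $By>0$, so the graph has nonempty
interior. The event in question is thus
$\Sigma(H_n^-)\cap[0,\pi/2]=\varnothing$. Almost surely
$\min_{[0,\pi/2]}Z\neq c$, by \ref{F:rice} and because $Z(0),Z(\pi/2)\neq c$.
The claim follows from \eqref{eq:sandwich}.
\end{proof}

\section{Correlating the gradients}\label{sec:corr}

It remains to prove Proposition~\ref{prop:corr}. We will show that $\nabla F$
is close to a product $WX^\top$ of two slowly varying vectors. We then derive
two equations that express $X$ and $W$ in terms of each other.

Throughout, $M\in\R^{q\times n}$ is Gaussian. For $u\in\R^q$, let $u_+$ be
its projection onto $\calC$ and let $u_-:=u_+-u$. Then $u_-\in\calC^+$,
$\ip{u_+}{u_-}=0$, and
\begin{equation}\label{eq:moreau}
\ip wu\geq-\ip w{u_-}\quad\text{for all }w\in\calC^+ .
\end{equation}
With $\tau:=n^{1/4}$, we define the sets of approximate solutions
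\begin{align*}
\calX(M)&:=\{x\in\R^n\mid|x|=1,\ |(Mx)_-|\leq2\tau\},\\
\calW(M)&:=\{w\in\calC^+\mid|w|=1,\ |M^\top w|\leq2\tau\}.
\end{align*}

\begin{lemma}\label{lem:rigid}
There are positive numbers $\eta_n\to0$ for which the following is likely:
both $\calX(M)$ and $\calW(M)$ have diameter at most $\eta_n$, and
$|\ip\be w-\beta|\leq\eta_n$ for all $w\in\calW(M)$.
\end{lemma}

\begin{proof}
Consider either case of Lemma~\ref{lem:escape}, and let $\eta$ tend to zero
slowly. It is likely that $\ip\be v=b+o(1)$ uniformly over unit vectors
$v\in\calK$ with $|G^\top v|\leq n^{1/3}$. Let $v,v'\in\calK$ be unit vectors
with $|G^\top v|,|G^\top v'|=O(\tau)$. Then
$|v+v'|\geq\ip\be{v+v'}\geq b$, so the estimate also applies to
$(v+v')/|v+v'|$. This forces $|v+v'|=2+o(1)$, and hence $|v-v'|=o(1)$. The
first case, with $G=M$, proves the claims on $\calW(M)$.

In the second case, $\ker G^\top$ and $\im M$ are both uniformly distributed
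subspaces of dimension $n$. We may therefore couple $G$ and $M$ so that they
coincide. By \ref{F:cov} and \ref{F:gordon}, it is likely that
$\|G\|\leq3\sqrt n$ and that all singular values of $M$ lie between two
positive constant multiples of $\sqrt n$. For $x\in\calX(M)$ and $u=Mx$, we
then have $|G^\top u_+|=|G^\top u_-|=O(\tau\sqrt n)$, while $|u_+|$ is of
order $\sqrt n$. So the vectors $u_+/|u_+|$ are within $o(1)$ of each other.
The same follows for the vectors $u/|u|$ and, as $M$ has bounded condition
number, for the vectors $x$.
\end{proof}

\begin{lemma}\label{lem:XW}
There are $2/\tau$-Lipschitz maps $X:\R^{q\times n}\to\R^n$ and
$W:\R^{q\times n}\to\calC^+$ with $|X|,|W|\leq1$ such that, in $L^2$,
\begin{gather}
|X|\to1,\qquad|W|\to1,\qquad\ip\be W\to\beta,\qquad
|\nabla F-WX^\top|\to0,\label{eq:XW1}\\
n^{-1/2}|(MX)_-|\to0,\qquad n^{-1/2}|M^\top W|\to0.\label{eq:XW2}
\end{gather}
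\end{lemma}

\begin{proof}
Let $\Omega$ be the set of matrices at which $F$ is differentiable,
$|F|\leq\beta\tau$, and the conclusions of Lemma~\ref{lem:rigid} hold. Since
$F$ is Lipschitz with bounded mean and variance, $M\in\Omega$ is likely.

Take $M\in\Omega$ and a maximizer $x$ in the definition of $F(M)$. Let
$\calD_0$ be the compact convex set of minimizers of $\ip\cdot{Mx}$ on
$\calD$. Keeping $x$ fixed and differentiating, we get
$\ip{\nabla F(M)}\Delta\geq\min_{w\in\calD_0}\ip{wx^\top}\Delta$ for every
matrix $\Delta$. By separation, $\nabla F(M)=wx^\top$ for some $w\in\calD_0$.
Orthogonal invariance gives $\ip w{MJx}=0$ for all skew-symmetric $J$, and so
$M^\top w=F(M)x$.

As $|w|\geq\beta$, the vector $\hat w=w/|w|$ satisfies
$|M^\top\hat w|\leq\tau$. Therefore $|w|=\beta/\ip\be{\hat w}=1+O(\eta_n)$,
and for large $n$ the constraint $|w|\leq2$ is inactive. So $w$ minimizes
$\ip v{Mx}$ over all $v\in\calC^+$ with $\ip\be v=\beta$. Positive multiples
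of such $v$ are dense in $\calC^+$. It follows that
$Mx-\beta^{-1}F(M)\be\in\calC$, and hence $|(Mx)_-|\leq\tau$.

If $M,M'\in\Omega$ and $|M-M'|\leq\tau$, these bounds give
$x(M')\in\calX(M)$ and $\hat w(M')\in\calW(M)$. Thus $x$ and $\hat w$ change
by at most $\eta_n$ between $M$ and $M'$. Consequently, they are
$2/\tau$-Lipschitz on a maximal $\eta_n\tau$-separated subset of $\Omega$.
Extend them from this subset by Kirszbraun's theorem. Then project onto the
unit ball, respectively onto its intersection with $\calC^+$. The resulting
maps satisfy $|X-x|,|W-\hat w|\leq3\eta_n$ on $\Omega$. This gives
\eqref{eq:XW1} and \eqref{eq:XW2} in probability. Convergence in $L^2$
follows, since $|\nabla F|\leq2$ and $\|M\|^2/n$ is uniformly integrable.
\end{proof}

A \emph{field} is a sequence, indexed by $n$, of functions of $M$ with values
in $\R^n$ or in $\R^q$. We write $(U,V):=\E\ip UV$, and $U\approx V$ if
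$\E|U-V|^2\to0$. We call a field $U$ \emph{slow} if it lies in the Gaussian
Sobolev space and
\[
\E|U|^2=O(1),\qquad\E|\nabla U|^2=o(n).
\]
The fields $X$ and $W$ are slow, since
$|\nabla X|^2,|\nabla W|^2\leq4q/\tau^2$. If $V$ is slow with values in
$\R^q$, then so is $V_-$. For $U$ with values in $\R^n$ and $V$ with values
in $\R^q$, we define
\[
(PU)_i:=\frac1{\sqrt n}\sum_j(M_{ij}U_j-\partial_{ij}U_j),\qquad
(QV)_j:=\frac1{\sqrt n}\sum_i(M_{ij}V_i-\partial_{ij}V_i),
\]
where $\partial_{ij}=\partial/\partial M_{ij}$. Applying \ref{F:div} to each
row gives
\begin{equation}\label{eq:Pbound}
\E|PU|^2\leq\tfrac qn\,\E|U|^2+\tfrac1n\,\E|\nabla U|^2,
\end{equation}
and a similar bound holds for $Q$. So $P$ and $Q$ respect the relation
$\approx$ between slow fields. Integration by parts and the product rule give
\begin{equation}\label{eq:split}
n^{-1/2}\,\E\ip V{MU}=(V,PU)+(QV,U).
\end{equation}

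The next lemma says that $PU$ behaves like $MU/\sqrt n$ would if $U$ were
independent of $M$. A prime denotes evaluation at $M'$, where $(M,M')$ is
$\rho$-correlated. We allow $\rho=1$, in which case $M'=M$. We write
$\cos(u,v)=\ip uv/(|u||v|)$, which is read as zero if $u$ or $v$ vanishes.

\begin{lemma}\label{lem:slow}
Let $U,Y$ be slow with values in $\R^n$, and let $V,T$ be slow with values in
$\R^q$. Then:
\begin{enumerate}[label=\roman*.]
\item there are slow fields $G,\tilde G$ with $PU\approx G$ and
$QV\approx\tilde G$,
\item $\E\ip{(PU)_-}{(PY)'_-}
=\E\big[|U||Y'|\,\psi_\kappa(\rho\cos(U,Y'))\big]+o(1)$,
\item $((PU)_-,(PY)_+)=\kappa\,\E\big[|U||Y|\,\psi(-\cos(U,Y))\big]+o(1)$,
\item $\E\ip\be{(PU)_-}=\beta\,\E|U|+o(1)$,
\item $\E\ip{QV}{(QT)'}=\rho\,\E\ip V{T'}+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Let $U=\sum_\ell U_\ell$ be the Hermite expansion by degree, so that
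$\E|\nabla U|^2=\sum_\ell\ell\,\E|U_\ell|^2$. Choose integers $d_n=o(n)$ with
$1+\E|\nabla U|^2=o(d_n)$, and let $\tilde U=\sum_{\ell\leq d_n}U_\ell$. Then
$\tilde U$ is slow and $\tilde U\approx U$, so $P\tilde U\approx PU$. The
field $P\tilde U$ is a polynomial of degree at most $d_n+1$, and it is
bounded in $L^2$ by \eqref{eq:Pbound}. Hence it is slow. The proof for $Q$ is
the same.

(ii)--(v): Let $M_i$ be the $i$-th row of $M$ and $\nabla_i$ the gradient in
this row. Let $U^{(i)}$ be the average of $U$ over this row. Put
$\varepsilon_i^2=\E|\nabla_iU|^2+\E|\nabla_iY|^2$, so that
$\sum_i\varepsilon_i^2=o(n)$. By \ref{F:cov}, and by \ref{F:div} applied to
$U-U^{(i)}$, we have
\[
\E|U-U^{(i)}|^2\leq\varepsilon_i^2,\qquad
\E\big(\sqrt n\,(PU)_i-\ip{M_i}{U^{(i)}}\big)^2\leq2\varepsilon_i^2,
\]
and likewise for $Y$. Let $(\xi,\xi')$ be a $\rho$-correlated pair in $\R^n$,
independent of $(M,M')$. The pair $(M_i,M_i')$ is independent of $U^{(i)}(M)$
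and $Y^{(i)}(M')$. In the inner products with these vectors we may therefore
replace it by $(\xi,\xi')$ without changing the joint law. After that, we may
replace $U^{(i)},Y^{(i)}$ by $U,Y$ at a cost of at most $\varepsilon_i$ in
$L^2$. Let $f_i,h_i$ be $1$-Lipschitz functions with
$|f_i(0)|,|h_i(0)|\leq1$. The Cauchy--Schwarz inequality yields
\[
\E f_i\big(\sqrt n(PU)_i\big)\,h_i\big(\sqrt n(PY)'_i\big)
=\E f_i(\ip\xi U)\,h_i(\ip{\xi'}{Y'})+O(\varepsilon_i+\varepsilon_i^2),
\]
and the errors sum to $o(n)$. Given $(M,M')$, the two arguments on the right
are jointly normal, with standard deviations $|U|,|Y'|$ and correlation
$\rho\cos(U,Y')$.

The coordinates of $u_\pm$ are $\max(\pm u_i,0)$ for $i\leq m$, while
$(u_+)_i=0$ and $(u_-)_i=-u_i$ for $i>m$. Since $m/(2n)\to\kappa$ and
$p/n\to1-\kappa$, summing over $i$ and using \eqref{eq:psi} gives (ii), and
with $\rho=1$ it gives (iii). Taking $h_i=1$ gives (iv), because
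$\sqrt{m/(2\pi n)}\to\beta$. The same argument for columns, with both
functions equal to the identity, gives (v).
\end{proof}

In the critical window, the two terms in \eqref{eq:split} can only just
balance each other. This forces near equality in the Cauchy--Schwarz
inequality, which produces the equations we need.

\begin{lemma}\label{lem:cavity}
We have $X\approx QW$ and $W\approx(PX)_-$.
\end{lemma}

\begin{proof}
Roman numerals refer to Lemma~\ref{lem:slow} with $\rho=1$.

Choose a slow field $G\approx PX$ and put $V=G_-$. By (ii) and (v), both
$(V,V)$ and $(QV,QV)$ tend to one. Since $\ip VG=-|V|^2$, we also have
$(V,PX)\to-1$. By \eqref{eq:moreau} and \eqref{eq:XW2}, we know that
$n^{-1/2}\E\ip V{MX}\geq-o(1)$. So \eqref{eq:split} gives
$(QV,X)\geq1-o(1)$, and therefore
\begin{equation}\label{eq:step1}
QV\approx X .
\end{equation}

Next, choose a slow field $U\approx QW$. By (v), $(U,U)\to1$. By
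\eqref{eq:XW2}, $n^{-1/2}\E\ip W{MU}\to0$, so \eqref{eq:split} gives
$(W,PU)\to-1$. Then $(W,(PU)_-)\geq1-o(1)$ by \eqref{eq:moreau}, while
$\E|(PU)_-|^2\to1$ by (ii). Therefore
\begin{equation}\label{eq:step2}
W\approx(PU)_- .
\end{equation}
Comparing (iv) with $\ip\be W\to\beta$, we get $\E|U|\to1$. Hence $|U|\to1$
in $L^2$.

It remains to show that $U\approx X$. By \eqref{eq:step1} and (v), we have
$(QW,X)=(W,V)+o(1)$. Applying \eqref{eq:split} to $W$ and $X$, and using
\eqref{eq:XW2}, we obtain
\[
o(1)=(W,PX)+(W,V)=(W,(PX)_+)+o(1).
\]
By \eqref{eq:step2} and (iii), this means that
$\E[|U||X|\,\psi(-\cos(U,X))]\to0$. As $\psi$ is positive on $(-1,1]$, we
conclude that $\cos(U,X)\to1$ in probability. So $X\approx U\approx QW$.
Finally $PU\approx PX$, and \eqref{eq:step2} becomes $W\approx(PX)_-$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
Write $M'=\rho M+\sqrt{1-\rho^2}\,\tilde M$. Both $\ip X{X'}$ and $\ip W{W'}$
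are $4/\tau$-Lipschitz functions of $(M,\tilde M)$. By \ref{F:cov}, they
differ from their means $a_n$ and $b_n$ by $o(1)$ in $L^2$.
Lemma~\ref{lem:cavity}, combined with parts (v) and (ii) of
Lemma~\ref{lem:slow}, gives
\[
a_n=\rho\,b_n+o(1),\qquad b_n=\psi_\kappa(\rho a_n)+o(1).
\]
Thus $\rho a_n=\rho^2\psi_\kappa(\rho a_n)+o(1)$. Since $\rho^2\psi_\kappa$
is a contraction, $\rho a_n\to r(\rho)$. It follows that
$b_n\to\psi_\kappa(r(\rho))$ and $a_n\to\rho\,\psi_\kappa(r(\rho))$. By
\eqref{eq:XW1}, the difference between $\ip{\nabla F(M)}{\nabla F(M')}$ and
$\ip X{X'}\ip W{W'}$ tends to zero in probability. This completes the proof.
\end{proof}

\end{document}
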